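\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{The density bound for $S$-packing colourings of the infinite square lattice is tight up to an additive constant in the distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an $(s_1,\ldots,s_k)$-packing colouring, distinct vertices of colour $i$ must be at distance greater than $s_i$. The infinite square lattice has no such colouring if $\sum_i 2/(s_i+1)^2<1$. We prove that, for an absolute constant $C$, it has a periodic one whenever $\sum_i 2/(s_i+C)^2\geq 1$. The colour frequencies may even be prescribed, as any positive rationals $\rho_i\leq 2/(s_i+C)^2$ with sum $1$. Consequently the $(d,n)$-packing chromatic number of the lattice, which is infinite for $d\geq 2n$, is finite for $d\leq 2n-C$. On every connected periodic graph of dimension at least three, the density bound is likewise tight up to adding a constant, depending on the graph, to the distances. On every connected periodic graph of dimension two, total density $1+O(\log(2m)/m)$ suffices, where $m$ is the least distance. The main tool is the recently proved Koml\'os conjecture on vector balancing.
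\end{abstract}

\begin{keyword}
Packing Chromatic Number \sep $S$-Packing Colouring \sep Periodic Colouring \sep Discrepancy
\MSC 05C15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Packing colourings model the assignment of channels to transmitters of unequal range. They go back to Goddard et al.\ \cite{GHHHR}, who spoke of broadcast colourings. An \emph{$s$-packing} in a graph $G$ is a set of vertices whose pairwise distances all exceed $s$. Let $S=(s_1,\ldots,s_k)$ be a sequence of positive integers, repetitions allowed. An \emph{$S$-packing colouring} gives each vertex a colour from $\{1,\ldots,k\}$ so that colour $i$ forms an $s_i$-packing. The \emph{packing chromatic number} $\chi_p(G)$ is the least $k$ for which $S=(1,\ldots,k)$ can be used. The \emph{$(d,n)$-packing chromatic number} $\chi_p^{d,n}(G)$ is defined in the same way from the sequence that lists each of $d,d+1,d+2,\ldots$ exactly $n$ times. Thus $\chi_p=\chi_p^{1,1}$.

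The infinite square lattice $P_\Z\Box P_\Z$ is the Cartesian product of two doubly infinite paths. More generally, a \emph{periodic graph of dimension $D$} is a locally finite graph on which $\Z^D$ acts freely by automorphisms, with finitely many orbits of vertices. A colouring is \emph{periodic} if it is invariant under $M\Z^D$ for some $M\geq1$. The \emph{frequency} of a set of vertices is the upper limit of the proportion it occupies in growing boxes about the origin. Write $\alpha_G(s)$ for the supremum of the frequencies of $s$-packings. An $S$-packing colouring can exist only if $S$ meets the \emph{density bound}
\begin{equation}\label{eq:density}
\sum_{i=1}^k\alpha_G(s_i)\geq 1 .
\end{equation}
For the square lattice, $\alpha(s)=1/\lceil (s+1)^2/2\rceil\leq 2/(s+1)^2$; see \cite{FGR,FKL,GKT}.

The first bounds on $\chi_p(P_\Z\Box P_\Z)$ were $9$ and $23$ \cite{GHHHR}. A refinement of \eqref{eq:density} raised the lower bound to $10$ \cite{FKL}, and computer searches then narrowed the range to between $12$ and $17$ \cite{EFHL,SH}. Martin, Raimondi, Chen and Martin \cite{MRCM} used a SAT-solver to reach $13$ and $15$, and Subercaseaux and Heule \cite{SubHeule} showed that the answer is $15$.

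\vspace{0.2cm}
\noindent\textbf{Further related work}.
Other sequences $S$ were studied on the square, triangular and hexagonal lattices by Goddard and Xu \cite{GX} and by Gastineau, Kheddouci and Togni \cite{GKT}. The latter paper treats $\chi_p^{d,n}$, building colourings by repeatedly subdividing a lattice packing, and its tables leave many questions of finiteness open; see also \cite{KV}. When all the $s_i$ are equal, \eqref{eq:density} is sufficient on the square lattice \cite{FGR}, and there are asymptotic results of the same kind for other well-distributed point sets \cite{MR}.

On the infinite path the problem is known as pinwheel covering. There a total density of $1.264\ldots$ always suffices, and this constant is optimal \cite{KK,Mishra}. In the dual problem of pinwheel scheduling, where the gaps are bounded from above, the loss in density is $O(m^{-1/2})$ when all periods are at least $m$ \cite{BGT}. A recent preprint shows that this loss is not $O(1/m)$ \cite{Pinwheel}.

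\vspace{0.2cm}
\noindent\textbf{The questions}.
Martin et al.\ \cite{MRCM} remarked on how little theory lay behind the computations, and illustrated this with three questions. If a colouring exists, can it be taken periodic? Can the first colour be given its greatest possible frequency? Can the frequencies be made monotone in the colour? For $S=(1,\ldots,k)$, their $15$-colouring and the lower bound of \cite{SubHeule} answer all three, but only by computation. The broader question is what, apart from \eqref{eq:density}, can stand in the way of a colouring. Densest packings for different distances have unrelated periods, so there is no evident reason why many of them should fit together.

\vspace{0.2cm}
\noindent\textbf{Our contribution}.
We show that every obstruction other than density is removed by a bounded change in the distances. The bound depends neither on the number of colours nor on the size or spread of the distances.

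\begin{theorem}\label{thm:square}
There is a positive integer $C$ with the following property. Let $S=(s_1,\ldots,s_k)$, and let $\rho_1,\ldots,\rho_k$ be positive rationals with sum $1$ such that $\rho_i\leq 2/(s_i+C)^2$ for all $i$. Then the square lattice has a periodic $S$-packing colouring in which colour $i$ has frequency exactly $\rho_i$. In particular, it has a periodic $S$-packing colouring whenever
\[
\sum_{i=1}^k\frac{2}{(s_i+C)^2}\geq 1 .
\]
\end{theorem}

So total density $(1+C/m)^2$ suffices, where $m=\min_i s_i$. The density bound itself does not suffice, however large $m$ is (Proposition~\ref{prop:lower}). With the allowance $C$, versions of the three questions have positive answers for all sequences at once.

\begin{corollary}\label{cor:three}
Let $s_1\leq\cdots\leq s_k$, and suppose that the square lattice has an $(s_1+C,\ldots,s_k+C)$-packing colouring. Then it has a periodic $(s_1,\ldots,s_k)$-packing colouring with non-increasing frequencies, in which each colour $i$ before the last one used has frequency $2/(s_i+C)^2\geq\alpha(s_i+C)$.
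\end{corollary}

The method applies to other lattices, even when their densest packings are unknown. Logarithms are to base $2$.

\begin{theorem}\label{thm:general}
Let $G$ be a connected periodic graph of dimension $D\geq2$. There is a positive integer $C_G$ such that $G$ has a periodic $S$-packing colouring in each of the following cases:
\begin{itemize}
\item[(a)] $D\geq3$ and $\sum_i\alpha_G(s_i+C_G)\geq1$;
\item[(b)] $D=2$ and $\sum_i\alpha_G(s_i)\geq 1+C_G\log(2m)/m$, where $m=\min_is_i$.
\end{itemize}
\end{theorem}

These theorems locate, for large $n$, the boundary between finite and infinite values of $\chi_p^{d,n}$.

\begin{corollary}\label{cor:dn}
(a) The number $\chi_p^{d,n}(P_\Z\Box P_\Z)$ is infinite for $d\geq2n$ and finite for $d\leq 2n-C$. If $\varepsilon>0$, $n\geq2C/\varepsilon$ and $d\leq(2-\varepsilon)n$, then it equals $nd^2/(2n-d)+O_\varepsilon(n)$.

(b) As $n\to\infty$, the largest $d$ for which $\chi_p^{d,n}$ is finite is $\frac43n+O(\log n)$ for the triangular lattice and $\frac83n+O(\log n)$ for the hexagonal lattice.
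\end{corollary}

The proofs start from one nearly optimal packing of real space for each colour, blurred so heavily that the total is uniform. We then halve the width of the blur repeatedly. At each halving the packings are gently deformed, and the deformations are chosen together so that the total stays almost uniform. At the end, Hall's theorem matches each vertex to a nearby point.

The joint choice relies on the Koml\'os conjecture, proved by Guo, Fang and Lu \cite{GFL}; we use the form given by Karingula and Lovett \cite{KL}. The final matching follows Laczkovich \cite{Lacz}, with errors measured by vector fields as in Sodin and Tsirelson \cite{ST}. As in the matching problem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, dimension two is borderline, which accounts for the logarithm in Theorem~\ref{thm:general}(b). On the square lattice we remove it by using the fact that the rows of a tiling by squares can slide independently.

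\section{Balancing and matching}\label{sec:tools}

Fix $D\geq1$ and a norm $\|\cdot\|$ on $\R^D$, and write $|\cdot|$ for the maximum norm. A set is \emph{$b$-separated} if $\|p-q\|\geq b$ for any two of its points. Implied constants depend only on $D$ and the norm, and in Section~\ref{sec:general} on $G$.

Our point sets and functions are periodic under $M\Z^D$, where the integer $M$ is divisible by a large power of two. No estimate depends on $M$, so it can be chosen at the outset. We count and integrate on the torus $\T^D=\R^D/M\Z^D$, but separation and convolution refer to the periodic set in $\R^D$. The letters $L$ and $R$ denote powers of two, at least $1$. An \emph{$L$-cell} is a cube $c+[0,L)^D$ with $c\in L\Z^D$. For a smooth vector-valued function $F$, put
\[
\|F\|_{L,j}=\max_{0\leq\ell\leq j}L^\ell\|\nabla^\ell F\|_\infty ,
\]
where $\|\nabla^\ell F\|_\infty$ is the largest absolute value of a partial derivative of order $\ell$ of a coordinate of $F$.

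Let $U_t$ be the uniform probability density on $[0,t)^D$. Our blur is the classical infinite convolution $\kappa_L=U_{L/2}*U_{L/4}*\cdots$ (see \cite{JW}). It is a probability density supported on $[0,L]^D$, and it is smooth because its Fourier transform decays faster than any power. It satisfies
\begin{equation}\label{eq:kappa}
\kappa_L(z)=L^{-D}\kappa_1(z/L),\qquad \kappa_{2L}=U_L*\kappa_L .
\end{equation}
For a point set $P$ we write $(P*f)(z)=\sum_{p\in P}f(z-p)$.

\begin{theorem}[\cite{GFL}; {\cite[Theorem 1.2]{KL}}]\label{thm:komlos}
For any finitely many real vectors $v_j$ of the same dimension with $\|v_j\|_2\leq1$, there are signs $\varepsilon_j\in\{-1,1\}$ with $\|\sum_j\varepsilon_jv_j\|_\infty\leq36$.
\end{theorem}

The same holds in $\ell^2$: truncate the vectors, and note that some choice of signs works for infinitely many truncations. We pass from signs to general choices by a standard halving argument (compare \cite{LSV}).

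\begin{lemma}\label{lem:select}
Let $Z_j$ be finitely many random vectors in $\ell^2$, with $\|Z_j\|_2\leq\sigma$ always. One can choose a value $z_j$ of each $Z_j$ so that $\|\sum_j(z_j-\E Z_j)\|_\infty\leq73\sigma$.
\end{lemma}

\begin{proof}
The average of $2^h$ independent copies of $Z_j$ has mean square distance at most $2^{-h}\sigma^2$ from $\E Z_j$. So, for large $h$, there are lists of $2^h$ values of each $Z_j$ such that the sum of the list averages is within $\sigma$ of $\sum_j\E Z_j$.

Split every list into pairs $(z,z')$ and keep one member of each pair. The sum of the averages changes by $\sum\pm2^{-h}(z-z')$, taken over all pairs, and the signs are ours to choose. By Theorem~\ref{thm:komlos} we can make the change at most $72\sigma2^{-h}$ in every coordinate. Repeat until each list has one member. The changes total at most $72\sigma$.
\end{proof}

\begin{lemma}\label{lem:smooth}
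Let $\theta_j$ be finitely many independent random variables, each uniform on a cube, divided into $q$ classes. Let $Z=\sum_pZ_p$ be a finite sum of smooth vector-valued functions on $\T^D$. Suppose that each $Z_p$ depends on at most one variable from each class, and that it and its derivatives do so continuously. Let $Z^j$ be the sum of the terms that depend on $\theta_j$. Suppose that for every $j$:
\begin{itemize}
\item $\|Z^j\|_{L,D+2}\leq A$ for all values of the variables;
\item there are at most $N$ pairs, consisting of a coordinate of $Z$ and an $L$-cell, on which $Z^j$ is not always zero.
\end{itemize}
Then $\|Z-\E Z\|_{L,1}=O(qA\sqrt N)$ for some values of the variables.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$, supported in $(-1,2)^D$ and equal to $1$ near $[0,1]^D$. Given a smooth $F$, take each coordinate $F_\iota$ and each $L$-cell of the torus, with corner $c$, and expand $x\mapsto\chi(x)F_\iota(c+Lx)$ in a Fourier series on $[-1,2]^D$. Multiply the coefficient with index $\xi\in\Z^D$ by $(1+|\xi|)^{D+2}$. Let $\Gamma F$ be the list of all these numbers, over all $\iota$, $c$ and $\xi$.

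At most $3^DN$ pairs $(\iota,c)$ contribute to $\Gamma Z^j$, so Parseval's identity gives $\|\Gamma Z^j\|_2=O(A\sqrt N)$. In the other direction $\|F\|_{L,1}=O(\|\Gamma F\|_\infty)$, because $\sum_\xi(1+|\xi|)^{-D-1}$ converges.

Now fix the classes one after another. With the earlier classes fixed and the later ones averaged out, $\Gamma Z$ is a constant plus one term for each variable $\theta_j$ of the current class. That term is a conditional expectation of $\Gamma Z^j$. It depends on $\theta_j$ alone and has $\ell^2$-norm $O(A\sqrt N)$. By Lemma~\ref{lem:select}, we can fix the current class so that the conditional expectation of $\Gamma Z$ moves by $O(A\sqrt N)$ in each coordinate. After $q$ rounds, $\|\Gamma(Z-\E Z)\|_\infty=O(qA\sqrt N)$.
\end{proof}

The next lemma performs one halving of the blur. Increasing the parameter $R$ makes the deformation gentler and the error larger.

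\begin{lemma}\label{lem:move}
Let $L$ and $R$ be given. Let $P_a$ be finitely many periodic sets, where $P_a$ is $b_a$-separated and $b_a\geq L/2$, and let $0<t_a\leq4L$. Let $\mathcal I$ be a family of sets of indices, with each index $a$ in at most $w$ of them. Then the points can be moved, periodically, so that the resulting sets $P'_a$ are $(b_a-O(L/R))$-separated and, for every $I\in\mathcal I$,
\[
\sum_{a\in I}\bigl(P'_a*\kappa_L-P_a*U_{t_a}*\kappa_L\bigr)=\dv F_I
\]
for a smooth periodic vector field $F_I$ with $\|F_I\|_{L,1}=O\bigl(L^{1-D}\sqrt{wR^D}\bigr)$.
\end{lemma}

\begin{proof}
Let $B_a$ be the power of two with $b_a\leq B_a<2b_a$. We take $M$ divisible by $4B_aR$. Fix a Lipschitz function $\phi:\R^D\to[0,1]$ that equals $1$ on $[0,1]^D$ and vanishes outside $(-1,2)^D$. Take independent variables $\theta_{a,j}$, uniform on $[0,1]^D$, where $j\in\Z^D$ is read modulo $M/(B_aR)$. Divide them into $4^D$ classes according to $j$ modulo $4$. Let $\Lambda$ apply the map $x\mapsto2\dist(x,\Z)$ to each coordinate. Move $p\in P_a$ to $p+v_p$, where
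\[
v_p=t_a\,\Lambda\Bigl(\sum_{j\in\Z^D}\phi\Bigl(\frac{p}{B_aR}-j\Bigr)\theta_{a,j}\Bigr).
\]

The sum involves at most one variable of each class, and one of its coefficients is $1$. It is therefore uniform modulo $\Z^D$, so $v_p$ has density $U_{t_a}$. Whatever the variables are, $p\mapsto v_p$ has Lipschitz constant $O(L/(b_aR))$. This gives the separation claimed.

Put
\[
Z_p(z)=-v_p\int_0^1\kappa_L(z-p-\tau v_p)\,d\tau ,
\]
summed over the periodic copies of $p$. Its divergence is the corresponding sum of $\kappa_L(z-p-v_p)-\kappa_L(z-p)$. Hence the field
\[
F_I=\sum_{a\in I}\sum_{p\in P_a}(Z_p-\E Z_p)
\]
has the required divergence.

Each $Z_p$ is supported in $p+[0,5L]^D$ and has $\|Z_p\|_{L,D+2}=O(L^{1-D})$. Since $b_a\geq L/2$, no point of the torus lies in more than $O(1)$ of the supports belonging to one set $P_a$. A variable $\theta_{a,j}$ affects only points of $P_a$ in a cube of side $3B_aR$, and there are $O(R^D)$ of these. So Lemma~\ref{lem:smooth} applies to the function whose coordinates are those of all the fields $F_I$, before centring, with $q=4^D$, $A=O(L^{1-D})$ and $N=O(wR^D)$.
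\end{proof}

For an integrable function $g$ on $\T^D$, let $\Phi(g)$ be the least $K\in[0,\infty]$ such that
\[
\Bigl|\int_\Omega g\Bigr|\leq K\cdot\mathrm{area}(\partial\Omega)
\]
for every union $\Omega$ of $1$-cells, with $\Phi(g)=\infty$ if no finite $K$ will do. Then $\Phi$ is subadditive, and $\Phi(\dv F)\leq\|F\|_\infty$ by the divergence theorem. The following is a form of Laczkovich's criterion \cite{Lacz,ST}.

\begin{lemma}\label{lem:match}
Let $V$ be a multiset in $\T^D$ with exactly $2^D\nu>0$ points in every $2$-cell. Let $P$ be a finite multiset in $\T^D$, and let $f=\sum_{p\in P}f_p$, where $f_p$ is a probability density supported in $p+[0,1]^D$. If $f\geq\nu+g$ with $\Phi(g)\leq K$, then there is an injection $V\to P$ that moves each point by $O(1+K/\nu)$.
\end{lemma}

\begin{proof}
Let $r$ be the least power of two with $r\geq\max(2,2DK/\nu)$. We take $M$ divisible by $r$. Given $W\subseteq V$, let $\Omega$ be the union of the $r$-cells meeting $W$, and let $\Omega'$ consist of $\Omega$ and all $r$-cells touching it. Every boundary face of $\Omega'$ belongs to a cell of $\Omega'\setminus\Omega$. Therefore
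\[
\int_{\Omega'}f\geq\nu\,\mathrm{vol}(\Omega')-\frac{2DK}{r}\,\mathrm{vol}(\Omega'\setminus\Omega)\geq\nu\,\mathrm{vol}(\Omega)\geq|W| .
\]
Only points of $P$ within $2r+1$ of $W$, in the maximum norm, contribute to the integral, and each contributes at most $1$. Hall's theorem finishes the proof.
\end{proof}

This injection lifts to a periodic injection, with the same bound on displacement, between the periodic multisets in $\R^D$.

\section{The square lattice}\label{sec:square}

The map $(x,y)\mapsto(x+y,x-y)$ identifies the vertices of the square lattice with
\[
V=\{(x,y)\in\Z^2: x\equiv y \bmod 2\},
\]
and turns graph distance into distance in the maximum norm. The set $V$ has $\nu=1/2$ points per unit area. A colour class will consist of horizontal rows. Once these rows are far enough apart, the points of each row can be moved horizontally without regard to the other rows.

\begin{proof}[Proof of Theorem~\ref{thm:square}]
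No implied constant below depends on $C$, which we take to be large. Put $a_i=\sqrt{2/\rho_i}$, so that $a_i\geq s_i+C$. Let $L_i$ be the power of two with $L_i\leq a_i<2L_i$, and define the rational numbers
\[
h_i=\frac{L_i^2}{\lceil L_i^2/a_i\rceil},\qquad t_i=\frac{2}{\rho_ih_i}=\frac{a_i^2}{h_i}.
\]
The integer $\lceil L_i^2/a_i\rceil$ lies in $(L_i/2,L_i]$. It follows that
\[
L_i\leq h_i\leq a_i,\qquad h_i>a_i-4,\qquad a_i\leq t_i<4L_i .
\]
Choose $M$ to be an integer multiple of every $t_i$ and every $L_i^2$. Colour $i$ begins as a family of rows at vertical spacing $h_i$, each a copy of $t_i\Z$. We give such a row the \emph{weight} $1/t_i$.

\medskip
\noindent\emph{Step 1: the heights of the rows.}
Say that two colours have the same \emph{type} if they have the same pair $(L_i,h_i)$. For each $L$ there are at most $L$ types $(L,h)$.

Consider one type $(L,h)$, and let $W$ be the sum of $1/t_i$ over its colours. Cut $[0,h)$ into consecutive intervals of lengths $h/(Wt_i)$, one for each of these colours, and let $y_i$ be their left endpoints. For $0\leq y<h$ put
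\[
e(y)=\sum_{i:\,y_i<y}\frac1{t_i}-\frac{Wy}{h},
\]
and extend $e$ with period $h$. Then $0\leq e\leq1/L$. Choose $\theta$ uniformly in $[0,h)$, and place the rows of colour $i$ at the heights $\theta+y_i+h\Z$. The rows of this type with heights in $[y,y')$ have total weight
\[
W(y'-y)/h+e(y'-\theta)-e(y-\theta).
\]

Do this independently for all types. For fixed $L$ and $y$, consider the sum of $e(y-\theta)$ over the types $(L,h)$. Its mean does not depend on $y$. By Hoeffding's inequality, it differs from its mean by more than $L^{-1/4}$ with probability at most $2\exp(-2\sqrt L)$. The sum has period $L^2$ in $y$, and $2L^2\exp(-2\sqrt L)<1$. So we may fix the shifts so that the deviation is at most $L^{-1/4}$ for every $L$ and every integer $y$.

Round all heights down to integers. Rows of colour $i$ remain more than $a_i-5$ apart. Let $\mu(y)$ be the total weight of the rows at height $y$. The sum of $W/h$ over all types is $\sum_i1/(t_ih_i)=1/2$, and $\sum_LL^{-1/4}$ converges, since $L$ runs over powers of two. Hence
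\begin{equation}\label{eq:rows}
\sum_{y\in J}\bigl(\mu(y)-\tfrac12\bigr)=O(1)\quad\text{for every interval $J$ of integers.}
\end{equation}

\medskip
\noindent\emph{Step 2: the positions within the rows.}
Let $L_{\max}=\max_iL_i$. We run through the stages $L=L_{\max},L_{\max}/2,\ldots,1$. A row of colour $i$ is \emph{active} at stage $L$ if $L_i\geq L$. At stage $L$ we apply Lemma~\ref{lem:move}, in dimension one, with the following data.
\begin{itemize}
\item The sets $P_a$ are the active rows of the torus.
\item For a row of colour $i$, the number $t_a$ is $t_i$ if $L_i=L$, and $L$ if $L_i>L$.
\item $R$ is the least power of two that is at least $L^{3/2}$.
\item $\mathcal I$ has one member for each dyadic interval $J=[j2^\ell,(j+1)2^\ell)$ in $[0,M)$ with $1\leq2^\ell\leq L$. It consists of the active rows with heights in $J$. Thus $w=\log(2L)$.
\end{itemize}
The separation within a row falls by $O(L^{-1/2})$ at stage $L$, and so by $O(1)$ in all. For large $C$, a row of colour $i$ therefore stays $(a_i/2)$-separated, and the lemma is applicable at every stage.

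For an integer height $y$, define $f_L(x,y)$ after stage $L$ as a sum over the rows at height $y$. An active row $P$ contributes $(P*\kappa_L)(x)$, and any other row contributes its weight. Put $f_{2L_{\max}}(x,y)=\mu(y)$. Extend $\mu$ and the $f_L$ to real $y$ by replacing $y$ with $\lfloor y\rfloor$, and let $g_L=f_L-f_{2L}$.

A newly active row satisfies $(t_i\Z)*U_{t_i}*\kappa_L=1/t_i$. A row that was already active satisfies $P*U_L*\kappa_L=P*\kappa_{2L}$, by \eqref{eq:kappa}. So the lemma gives, for each of our dyadic intervals $J$, a periodic function $F_J$ with
\begin{equation}\label{eq:strip}
\int_Jg_L(x,y)\,dy=F_J'(x),\qquad \|F_J\|_\infty\leq\varepsilon_LL,\qquad\|F_J'\|_\infty\leq\varepsilon_L,
\end{equation}
where $\varepsilon_L=O\bigl(L^{-1/4}\sqrt{\log(2L)}\bigr)$.

We use this to bound $\Phi(g_L)$ on $\T^2$. On each strip $\T^1\times J$, where $J=[y_0,y_0+L)$ is dyadic, put
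\[
X(x,y)=\frac{F_J(x)}L,\qquad Y(x,y)=\int_{y_0}^y\Bigl(g_L(x,\eta)-\frac{F_J'(x)}L\Bigr)d\eta .
\]
Then $\partial_xX+\partial_yY=g_L$ inside every $1$-cell. The function $X$ is continuous in $x$. The function $Y$ vanishes on both edges of each strip, so it is continuous on the torus. When we integrate over a union of $1$-cells, the terms from interior edges therefore cancel. Thus $\Phi(g_L)$ is bounded by the largest value of $|X|$, or of $|Y|$ at an integer height.

By \eqref{eq:strip}, $|X|\leq\varepsilon_L$. For an integer $y\in J$, the interval $[y_0,y)$ is a disjoint union of at most $\log(2L)$ dyadic intervals, so $|Y(x,y)|\leq\varepsilon_L\log(4L)$. Hence $\sum_L\Phi(g_L)=O(1)$. The same argument, with $X=0$ and the periodic function $Y=\int_0^y(\mu-\frac12)$, gives $\Phi(\mu-\frac12)=O(1)$ by \eqref{eq:rows}. Altogether,
\begin{equation}\label{eq:final}
\Phi\bigl(f_1-\tfrac12\bigr)=O(1).
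\end{equation}

\medskip
\noindent\emph{Step 3: the colouring.}
Let $P_i$ be the final set of points of colour $i$ in the plane. It is $(a_i-O(1))$-separated in the maximum norm, and it has $M^2/(t_ih_i)=\rho_iM^2/2$ points on the torus. Let $P$ be the disjoint union of the $P_i$.

Every row is active at the last stage, so $f_1$ is a sum of probability densities, one supported in $p+[0,1]^2$ for each $p\in P$. By \eqref{eq:final} and Lemma~\ref{lem:match}, there is a periodic injection $V\to P$ that moves points by $O(1)$. Both sides have $M^2/2$ points on the torus, so it is a bijection.

Give each vertex the colour of its image. The colouring is periodic, and colour $i$ has frequency $\rho_i$. Distinct vertices of colour $i$ are at distance at least $s_i+C-O(1)$, which exceeds $s_i$ when $C$ is large.

For the last assertion of the theorem, take $\rho_i$ proportional to $(s_i+C)^{-2}$.
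\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
The density bound gives $\sum_i2/(s_i+C)^2\geq1$. Let $j$ be the first index at which the partial sum reaches $1$. Put $\rho_i=2/(s_i+C)^2$ for $i<j$ and $\rho_j=1-\sum_{i<j}\rho_i$. Apply Theorem~\ref{thm:square} to the first $j$ colours.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dn}(a)]
Suppose that the distances $d,\ldots,t-1$, each taken $n$ times, admit a colouring. Then
\[
1\leq\sum_{s=d}^{t-1}\frac{2n}{(s+1)^2}<2n\Bigl(\frac1d-\frac1t\Bigr).
\]
So $d<2n$ and $t>\psi(d)$, where $\psi(x)=2nx/(2n-x)$.

Conversely, $1/x^2>1/x-1/(x+1)$. If $d\leq2n-C$, this gives $\sum_{s\geq d}2n/(s+C)^2>1$, so Theorem~\ref{thm:square} applies for some finite $t$. If $d<2n-C$, the same inequality shows that it applies to every $t\geq\psi(d+C)$. Under the hypotheses involving $\varepsilon$, the derivative of $\psi$ is $O_\varepsilon(1)$ on $[d,d+C]$. The least admissible $t$ is then $\psi(d)+O_\varepsilon(1)$, and the number of colours needed is $n(t-d)+O(n)=nd^2/(2n-d)+O_\varepsilon(n)$.
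\end{proof}

\subsection{The lower bound}

Theorem~\ref{thm:square} fails with $C=1$, even for large distances.

\begin{proposition}\label{prop:lower}
Let $r\geq2$, and let $S$ consist of $2r^2+2r$ entries equal to $2r$ and two entries equal to $2r+2$. Then $\sum_i\alpha(s_i)>1$, but the square lattice has no $S$-packing colouring.
\end{proposition}

\begin{proof}
The sum is $1-1/(2r^2+2r+1)+2/(2r^2+6r+5)$, which exceeds $1$ for $r\geq2$.

Suppose that there is a colouring, and call the last two colours red and blue. A ball of radius $r$ has $2r^2+2r+1$ vertices, all with different colours. So every vertex is within distance $r$ of a red or blue vertex. Take a vertex $v$ that is, say, red, and consider the sphere of radius $r+1$ about $v$. None of its vertices is within $r$ of a red vertex, so each is within $r$ of a blue one. Consecutive vertices around the sphere are at distance $2$, so their blue vertices are within $2r+2$ and must coincide. The whole sphere then lies in a ball of radius $r$, although it has diameter $2r+2$.
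\end{proof}

\section{Other lattices}\label{sec:general}

Let $G$ be a connected periodic graph of dimension $D\geq2$, with $\nu$ orbits of vertices. Choose an equivariant map $\pi:V(G)\to\Z^D$. It is $\nu$-to-one, and we use it to regard $V(G)$ as a multiset in $\R^D$. There are a norm and a constant $c_0$ such that, for all vertices $u$ and $v$,
\begin{equation}\label{eq:burago}
\bigl|\dist_G(u,v)-\|\pi u-\pi v\|\bigr|\leq c_0 .
\end{equation}
This is the graph case of a theorem of Burago \cite{Burago}, and we recall the argument. Let $z_j$ and $\ell_j$ be the displacements and lengths of the finitely many directed cycles of the quotient multigraph. Define $\|z\|$ as the minimum of $\sum x_j\ell_j$ over real $x_j\geq0$ with $\sum x_jz_j=z$. A walk in the quotient splits into cycles and a bounded path, which gives one inequality. For the other, attach $\lfloor x_j\rfloor$ copies of each cycle to a fixed closed walk through all vertices of the quotient, lift the result to $G$, and correct the bounded error in its endpoint.

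Choose $c$ with $|z|\leq c\|z\|$ for all $z$. Let $\Pi(t)$ be the largest size of a $1$-separated subset of $[0,t)^D$, and let $\delta=\inf_{t>0}\Pi(t)/t^D$. Every $1$-separated set has asymptotically at most $\delta$ points per unit volume. Repeating an optimal subset of $[0,t)^D$ with period $t+c$ gives a $1$-separated set, so
\begin{equation}\label{eq:Pi}
\delta t^D\leq\Pi(t)\leq\delta(t+c)^D .
\end{equation}
In particular $\delta>0$. By \eqref{eq:burago},
\begin{equation}\label{eq:alpha}
\nu\,\alpha_G(s)\leq\delta(s-c_0)^{-D}\qquad\text{for } s>c_0.
\end{equation}
We need nearly optimal packings that are also evenly spread.

\begin{lemma}\label{lem:seed}
Let $L\leq b<2L$, with $L$ sufficiently large. There is a $b$-separated set $P$, periodic under $L^2\Z^D$, with $\lambda\geq\delta(b+O(1))^{-D}$ points per unit volume, such that $P*\kappa_L=\lambda+\dv H$. Here $H$ is smooth, has the same periods as $P$, and satisfies $\|H\|_{L,D+2}=O(L^{1-D}\log L)$.
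\end{lemma}

\begin{proof}
Among the $b$-separated sets with these periods, take $P$ with the most points per period. Let $Q$ be a half-open cube of side $t$, where $L/2\leq t\leq L^2$. Then $|P\cap Q|\leq\Pi(t/b)$. If $t>2cb$, then also $|P\cap Q|\geq\Pi(t/b-2c)$. Otherwise we could gain points by replacing $P\cap Q$, periodically, with an optimal set in the concentric cube of side $t-2cb$. By \eqref{eq:Pi},
\[
P*U_t=\delta b^{-D}+O(L^{1-D}/t),
\]
and for $t\leq2cb$ this follows from the upper bound alone. At $t=L^2$ the left side is the constant $\lambda$. This proves the bound on $\lambda$, and shows that $P*U_t-\lambda=O(L^{1-D}/t)$ throughout the range.

For $t=L,2L,\ldots,2L^2$ put
\[
e_t=P*\kappa_t-\lambda=(P*U_{t/2}-\lambda)*\kappa_{t/2}.
\]
Then $\|e_t\|_{L,D+2}=O(L^{1-D}/t)$, and $e_{2L^2}=0$. Since $e_{2t}=e_t*U_t$,
\[
e_t(z)-e_{2t}(z)=\dv\int_{[0,1]^D}\int_0^1tu\,e_t(z-\tau tu)\,d\tau\,du .
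\]
The field on the right has norm $O(L^{1-D})$ in $\|\cdot\|_{L,D+2}$. Let $H$ be the sum of these fields over $t=L,2L,\ldots,L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $C_1$ be a large constant. Put $b_i=s_i+C_1$ in case (a), and $b_i=s_i+C_1\log(2s_i)$ in case (b). Let $L_i$ be the power of two with $L_i\leq b_i<2L_i$. Take $P_i$, $\lambda_i$ and $H_i$ from Lemma~\ref{lem:seed}, and put $\lambda=\sum_i\lambda_i$.

First fix $L$, and translate the sets with $L_i=L$ by independent vectors $\theta_i$, uniform on $[0,L^2]^D$. Apply Lemma~\ref{lem:smooth} to $\sum_iH_i(z-\theta_i)$ on the torus of side $L^2$, with $q=1$, $N=DL^D$ and $A=O(L^{1-D}\log L)$. The expectation is a constant field, so its divergence is zero. After suitable translations we therefore have
\[
\sum_{i:\,L_i=L}(P_i*\kappa_L-\lambda_i)=\dv H^L,\qquad\|H^L\|_{L,1}=O(L^{1-D/2}\log L).
\]
We put $H^L=0$ if no colour has $L_i=L$.

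Next pass to a common torus, and run through $L=\max_iL_i,\ldots,2,1$. At stage $L$, apply Lemma~\ref{lem:move} to the sets with $L_i>L$. Take every $t_a$ equal to $L$, let $\mathcal I$ consist of the single set of all their indices, and use a parameter $R_L$ specified below. This gives a field $F^L$ with
\[
\|F^L\|_{L,1}=O\bigl(L^{1-D}R_L^{D/2}\bigr).
\]
After stage $L$, put $f_L=\sum_{L_i\geq L}P_i*\kappa_L+\sum_{L_i<L}\lambda_i$. Before the first stage this expression is the constant $\lambda$. By \eqref{eq:kappa}, $f_L-f_{2L}=\dv(H^L+F^L)$. So the final sets satisfy
\begin{equation}\label{eq:telescope}
\sum_iP_i*\kappa_1=\lambda+\sum_L\dv(H^L+F^L).
\end{equation}

\medskip
\noindent\emph{Case (a).}
Let $R_L$ be the least power of two that is at least $L^{5/4}$. The total loss of separation is $\sum_LO(L^{-1/4})=O(1)$. For large $C_1$, each $P_i$ thus stays $(b_i/2)$-separated, as Lemma~\ref{lem:move} requires. Since $D\geq3$,
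\[
\|F^L\|_\infty=O(L^{1-3D/8})=O(L^{-1/8}),\qquad\|H^L\|_\infty=O(L^{-1/2}\log L).
\]
So the sum over $L$ in \eqref{eq:telescope} has $\Phi=O(1)$.

If $C_G$ is large enough compared with $C_1$, then Lemma~\ref{lem:seed} and \eqref{eq:alpha} give $\lambda_i\geq\nu\alpha_G(s_i+C_G)$, whence $\lambda\geq\nu$. Lemma~\ref{lem:match} now gives a periodic injection from $V(G)$ to the disjoint union of the $P_i$, moving points by $O(1)$. Give each vertex the colour of its image. By \eqref{eq:burago}, distinct vertices of colour $i$ are at distance at least $b_i-O(1)$, which exceeds $s_i$ for large $C_1$.

\medskip
\noindent\emph{Case (b).}
Let $R_L=L$. The set $P_i$ loses $O(\log b_i)$ in separation, which is again less than $b_i/2$ for large $C_1$. Now
\[
\|F^L\|_\infty=O(1),\qquad\|\dv F^L\|_\infty=O(1/L),\qquad\|\dv H^L\|_\infty=O(\log L/L).
\]
Put $\eta=\log(2m)/m$, and note that $\log(2s_i)/s_i\leq\eta\leq1$ for all $i$. We have $H^L=0$ unless $L>m/2$. So in \eqref{eq:telescope}, the terms $\dv H^L$, together with the terms $\dv F^L$ for $L>m$, contribute $O(\eta)$ pointwise. The sum of the remaining terms $\dv F^L$ has $\Phi=O(\log(2m))$.

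By \eqref{eq:alpha} and $\alpha_G\leq1$, we have $\nu\alpha_G(s)\leq\delta s^{-2}(1+O(1/s))$ for all $s\geq1$. Hence $\nu\alpha_G(s_i)\leq(1+C_2\eta)\lambda_i$, where $C_2$ depends only on $C_1$ and $G$. For $C_G\geq C_2$, the hypothesis gives
\[
\lambda\geq\nu\,\frac{1+C_G\eta}{1+C_2\eta}\geq\nu+\nu\,\frac{C_G-C_2}{1+C_2}\,\eta .
\]
When $C_G$ is large, this absorbs the pointwise error. Lemma~\ref{lem:match} then gives a periodic injection that moves points by $O(\log(2m))$. In the resulting colouring, distinct vertices of colour $i$ are at distance at least $b_i-O(\log b_i)$. Since $\log b_i\leq\log(2s_i)+\log(1+C_1)$, this exceeds $s_i$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dn}(b)]
For these lattices $\alpha_G(s)=\gamma s^{-2}+O(s^{-3})$, with $\gamma=4/3$ and $\gamma=8/3$ respectively \cite[Sections 2 and 4.2]{GKT}. Thus
\[
n\sum_{s\geq d}\alpha_G(s)=\frac{\gamma n}{d}\bigl(1+O(1/d)\bigr).
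\]
Let $K$ be a large constant, and let $n$ be large. For $d=\lceil\gamma n+K\rceil$ this quantity is less than $1$, so \eqref{eq:density} fails. For $d=\lfloor\gamma n-K\log n\rfloor$ it exceeds $1+C_G\log(2d)/d$, so Theorem~\ref{thm:general}(b) applies to a finite initial segment of the sequence. Finally, $\chi_p^{d,n}$ is non-decreasing in $d$.
\end{proof}

\section{Discussion}

The colourings in \cite{MRCM} were found by planting a periodic pattern of low colours and asking a solver to complete it. Our proof gives a general guarantee for this procedure. Let $W$ be a non-empty periodic set of uncoloured vertices of the square lattice, with frequency $\omega$. There is a constant $C_W$ such that $W$ can be covered by one $s_i$-packing for each $i$ whenever $\sum_i2/(s_i+C_W)^2\geq\omega$. Indeed, Steps 1 and 2 work unchanged for frequencies with sum $\omega$, with $\omega/2$ in place of $1/2$. In the proof of Lemma~\ref{lem:match} one then takes $r$ to be a multiple of the period of $W$, and $M$ a multiple of $r$.

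We have not computed $C$, and the proof would give a large value. So our results say nothing new about the sequence $(1,2,\ldots,k)$, and they do not decide the small open entries in the tables of \cite{GKT}. What they show is that, on the square lattice, a search can be needed only for sequences in the window
\[
\sum_i\frac2{(s_i+C)^2}<1\leq\sum_i\frac2{(s_i+1)^2}.
\]

We leave three questions open.
\begin{itemize}
\item What is the least $C$ for which $\sum_i2/(s_i+C)^2\geq1$ guarantees a colouring of the square lattice? Proposition~\ref{prop:lower} rules out only $C=1$.
\item Is an excess density of order $1/m$ ever needed on the square lattice? The excess in Proposition~\ref{prop:lower} has order $1/m^2$.
\item Does Theorem~\ref{thm:general}(a) hold for the triangular and hexagonal lattices? Their densest packings have no sliding rows, and in our argument each scale then costs a constant amount. We do not know whether this loss is real.
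\end{itemize}

\end{document}
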